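\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\numberwithin{equation}{section}

\begin{document}
\title{An Instance-Specific Oracle Inequality for Competitive Distribution Estimation via a Smoothed Add-$\lambda$ Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a tuning-free estimator of a distribution $\beta$ on $p$ symbols from $N$ observations. Its expected Kullback-Leibler error is at most that of the best permutation-invariant oracle with $\lceil(1-\varepsilon)N\rceil$ observations, plus $CD/(\varepsilon^2N)$. Here $C$ is an absolute constant and $D$ is the number of distinct values among the integers $\lfloor\sqrt{N\beta_j}\rfloor$. The inequality holds for \textbf{every} $\beta$, \textbf{every} $p$ and \textbf{every} $\varepsilon\in[6/N,1]$. Conversely, up to $O(1/N)$, any estimator has error of order at least $D/N$ at some small distortion of any given $\beta$. Our estimator is therefore locally minimax at every $\beta$, over relabelings and small distortions, up to a constant factor, a halving of the sample size and an additive $O(1/N)$. If the oracle has all $N$ observations, no estimator stays within a constant multiple of the oracle error plus $D/N$ for all $\beta$.
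\end{abstract}

\section{Introduction}

This paper studies how well a given discrete distribution can be estimated by a statistician who knows nothing about it.

Let $\Delta_p$ be the set of probability vectors on $[p]:=\{1,\ldots,p\}$. We observe independent variables $X_1,\ldots,X_N$ whose law is an unknown signal $\beta\in\Delta_p$. The error of an estimate $q$ is
\[
\KL(\beta\|q)=\sum_{j=1}^p\ell(\beta_j,q_j),\qquad \ell(u,v):=u\log\frac uv-u+v\ge0,
\]
with $\ell(0,v)=v$ and $\ell(u,0)=+\infty$ for $u>0$.

A map $b$ from count vectors to $\Delta_p$ is called \emph{permutation-invariant} if relabeling the symbols relabels the estimate in the same way. The error of the \emph{permutation-invariant oracle} with $n$ observations is
\begin{equation}\label{eq:oracle}
R_n(\beta):=\inf_b\ \bE\KL(\beta\|b(A)),\qquad A\sim\mathrm{Multinomial}(n,\beta),
\end{equation}
where the infimum runs over all such maps. The best $b$ depends on $\beta$. Thus $R_n(\beta)$ is at most the error of the Add-$\lambda$, Good-Turing and absolute discounting estimators, even when they are tuned with knowledge of $\beta$. The benchmark comes from compound decision theory \cite{Rob51,GR09}. Orlitsky and Suresh \cite{OS15} made it the basis of competitive distribution estimation.

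Earlier work gives four kinds of guarantee.
\begin{enumerate}
\item \emph{Worst-case remainders.} Under Poisson sampling, Han, Niles-Weed, Shen and Wu \cite{HNSW25} match the oracle up to $O(\min\{N^{-2/3},p/N\}\log^{14}(Np))$. In the worst case this is optimal up to logarithms \cite{OS15}.
\item \emph{Adaptive remainders.} Hao and Orlitsky \cite{HO19,HO20} match a stronger oracle up to the number of distinct counts in the sample, divided by $N$ and multiplied by logarithms.
\item \emph{Local minimax rates.} Ye, Feldman and Talwar \cite{YFT25} obtain constant-factor optimality over neighborhoods in which every coordinate moves separately. Their rate is at least of order $\sum_j\min\{\beta_j,1/N\}$. They also observe that the set of relabelings of $\beta$ is too small a neighborhood for such a result.
\item \emph{Sharp rates for one estimator.} Shang \cite{Sha26} determines the error of the Add-$\lambda$ estimator up to absolute constants, for all $\beta,p,N$ and $\lambda>0$.
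\end{enumerate}
Shang notes that for Zipf distributions the oracle error can be far below $N^{-2/3}$, and asks for competitive oracle inequalities whose remainder is sharp for each instance. We address the following form of that question:
\begin{framed}
\noindent find one estimator and one explicit function of $\beta$ such that the estimator matches the oracle up to this function, and no estimator can have a smaller error throughout a small neighborhood of $\beta$.
\end{framed}
The function is $D_N(\beta)/N$, where
\begin{equation}\label{eq:D}
D_N(\beta):=\#\bigl\{\lfloor\sqrt{N\beta_j}\rfloor:\ j\in[p]\bigr\}.
\end{equation}
Our oracle inequality has leading constant one, contains no logarithm, does not involve $p$, and holds for a fixed sample size. The oracle is given a fraction $1-\varepsilon$ of the observations. Proposition~\ref{prop:slack} shows that this concession is necessary.

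\subsection{Notation}
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. The relations $\lesssim,\gtrsim,\asymp$ hide such constants, and a subscript lists any parameters they depend on. Square roots of vectors are taken coordinatewise. We call a nonempty set of the form $\{j:\lfloor\sqrt{N\beta_j}\rfloor=k\}$ a \emph{cell at resolution $N$}, so that $D_N(\beta)$ is the number of cells.

\section{Main Result}

Write $N=n+2m$ with $n\ge0$ and $m\ge1$. Let $A,B,Z$ be the count vectors of the first $n$, the next $m$ and the last $m$ observations. Put
\[
Y:=A+B,\qquad \Phi_a:=\#\{j:A_j=a\},\qquad K_{ja}:=\bP(A_j=a\mid Y,\Phi).
\]
The vector $\Phi$ is the profile of $A$. Given $(Y,\Phi)$, the law of $A$ is proportional to $x\mapsto\prod_k\binom{Y_k}{x_k}$ on the set of vectors $x$ with profile $\Phi$. It does not depend on $\beta$, so $K$ is a statistic. Its rows sum to one, and its column $a$ sums to $\Phi_a$. Define
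\begin{equation}\label{eq:estimator}
T_{jk}:=\sum_{a:\Phi_a>0}\frac{K_{ja}K_{ka}}{\Phi_a},\qquad
\widehat\beta^{\,m}_j:=\frac{(TZ)_j+T_{jj}}{m+\tr T}.
\end{equation}
The matrix $T$ is doubly stochastic, so $\widehat\beta^{\,m}\in\Delta_p$. This is an Add-$\lambda$ estimator applied to the smoothed counts $TZ$, with the value $\lambda_j=T_{jj}$ for symbol $j$. Our first result is proved in Section~\ref{sec:proof1}.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item For all $p$, all $1\le m\le N/2$ and all $\beta\in\Delta_p$,
\begin{equation}\label{eq:main1}
\bE\KL(\beta\|\widehat\beta^{\,m})\le R_{N-2m}(\beta)+C\,\frac{N D_m(\beta)}{m^2}.
\end{equation}
\item For all $p$ and $N\ge6$ there is an estimator $\widehat\beta$, depending only on $N$ and $p$, such that for all $\beta\in\Delta_p$ and all $\varepsilon\in[6/N,1]$,
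\begin{equation}\label{eq:main2}
\bE\KL(\beta\|\widehat\beta)\le R_{\lceil(1-\varepsilon)N\rceil}(\beta)+C\,\frac{D_N(\beta)}{\varepsilon^2N}.
\end{equation}
\end{enumerate}
\end{Theorem}

For the converse, call $\beta'\in\Delta_p$ a \emph{distortion} of $\beta$ if there is a $\frac12$-Lipschitz function $u:[0,\infty)\to[-\frac12,\frac12]$ such that
\[
\sqrt{N\beta_j'}=\sqrt{N\beta_j}+u\bigl(\sqrt{N\beta_j}\bigr)\qquad\text{for all }j\in[p].
\]
A distortion preserves the order of the probabilities and all their ties. The definition makes no reference to $D_N$. Let $\cN_N(\beta)$ be the set of all relabelings of all distortions of $\beta$. Define the local minimax error with $n$ observations by
\[
\cM_{n,N}(\beta):=\inf_q\ \sup_{\beta'\in\cN_N(\beta)}\bE_{\beta'}\KL\bigl(\beta'\|q(X_1,\ldots,X_n)\bigr),
\]
where $q$ ranges over all estimators, including those designed for this $\beta$. The next result is proved in Section~\ref{sec:proof2}.

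\begin{Theorem}\label{thm:local}
For all $p$, $N\ge6$, $\beta\in\Delta_p$ and $\varepsilon\in[6/N,1]$, the estimator $\widehat\beta$ of Theorem~\ref{thm:main} satisfies
\begin{align*}
\max\Bigl\{R_N(\beta),\frac{D_N(\beta)-6}{1536\,N}\Bigr\}\le\cM_{N,N}(\beta)
&\le\sup_{\beta'\in\cN_N(\beta)}\bE_{\beta'}\KL(\beta'\|\widehat\beta)\\
&\le\frac{C}{\varepsilon^2}\Bigl(\cM_{\lceil(1-\varepsilon)N\rceil,N}(\beta)+\frac1N\Bigr).
\end{align*}
\end{Theorem}

The proof of Theorem~\ref{thm:main} never estimates the multiset of probabilities and never computes the oracle. It has two steps. First, a leave-one-out argument shows that \eqref{eq:estimator} matches every permutation-invariant function of $A$, up to $\tr T/m$. Second, a swapping argument shows that each cell contributes $O(N/m)$ to $\bE\tr T$, however many symbols it contains.

Several ingredients have precedents. The first step extends the exchangeability proof of the risk bound for the Laplace estimator \cite{Cat04,MG22}. Estimating the mass of a count class on fresh data goes back to held-out estimation \cite{JM80} and is used in \cite{YFT25}. Smoothing an empirical Bayes rule through additional noise appears in \cite{BGR13}. Partitions on the square-root scale appear in \cite{HO19,HNSW25}, and comparisons with an oracle that has fewer observations appear in \cite{ADJOP11}. To our knowledge, the matrix $T$ and the bound on its trace are new.

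\begin{Remark}
The remainder is sharp in the following sense: for fixed $\varepsilon$, each of the two terms in \eqref{eq:main2} is a local minimax lower bound at the corresponding sample size, up to constants and $O(1/N)$. We do not claim that the excess over the oracle is at least $D_N(\beta)/N$ near every $\beta$. Also, \eqref{eq:main2} does not imply the bounds of \cite{HNSW25,HO19}, in which estimator and oracle have the same sample size.
\end{Remark}

\section{Comments}
We discuss the meaning of $T$, the size of the remainder, the role of $\varepsilon$, and computation.

\subsection{A geometric perspective on the estimator}
The matrix $T$ is symmetric with eigenvalues in $[0,1]$. In the language of the Feature Space Decomposition used in \cite{Sha26}, it acts as a soft projection onto an estimation subspace, whose dimension is $\tr T$. Formula \eqref{eq:estimator} with $T=I$ is the Laplace estimator based on $Z$. With $T_{jk}=1/p$ it is the uniform distribution, which corresponds to $\lambda=\infty$.

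Our $T$ lies between these two and is not aligned with the coordinates. It averages symbols whose counts in $A$ could have been exchanged, given $Y$. These are the symbols that the oracle cannot tell apart, so the averaging adds no bias beyond the oracle's own.

The trace has a concrete meaning. Remove the labels from the entries of $A$, and pair these entries with those of $Y$ at random, according to the posterior law. Then $\bE\tr T$ is the expected number of correct pairs. This is a version of the broken sample problem \cite{DG80,JWX25}. Lemma~\ref{lem:trace} says that when $m\asymp N$, one recovers on average only $O(1)$ labels per cell.

\subsection{Beyond worst-case remainders}
Since $\sum_j\lfloor\sqrt{N\beta_j}\rfloor^2\le N$, we have $D_N(\beta)\le\min\{p,1+(3N)^{1/3}\}$. For fixed $\varepsilon$, the remainder in \eqref{eq:main2} is thus $O(\min\{p/N,N^{-2/3}\})$. It can be much smaller.
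\begin{itemize}
\item If $\beta$ takes $k$ distinct values, the remainder is $O(k/N)$ for every $p$. For the uniform distribution on $\sqrt N$ symbols it is $O(1/N)$. The remainder of \cite{HO19} is then $N^{-3/4}$, up to logarithms.
\item We always have $D_N(\beta)/N\le2\sum_j\min\{\beta_j,1/N\}$. For the uniform distribution on $N$ symbols this sum, which enters the rate of \cite{YFT25}, equals $1$. The right side of \eqref{eq:main2} is $O(1/N)$.
\end{itemize}
We now return to the example in \cite{Sha26}. The calculations are in Section~\ref{sec:zipf}.

\begin{Corollary}\label{coro:zipf}
Fix $\alpha>1$ and $\iota>0$. Let $p=\lfloor N^\iota\rfloor$ and $\beta_j\propto j^{-\alpha}$. For $N>N_0(\alpha,\iota)$,
\[
D_N(\beta)\asymp_\alpha\min\{p,N^{1/(\alpha+2)}\}.
\]
If moreover $\iota>\frac1{\alpha+2}$, then $R_N(\beta)\gtrsim_\alpha\min\{p,N^{1/\alpha}\}/N$. In this case, with $\kappa:=\frac13\bigl(\min\{\iota,\frac1\alpha\}-\frac1{\alpha+2}\bigr)$,
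\[
\bE\KL(\beta\|\widehat\beta)\le\bigl(1+C_\alpha N^{-\kappa}\bigr)\,R_{\lceil(1-N^{-\kappa})N\rceil}(\beta).
\]
\end{Corollary}

For large alphabets the remainder has order $N^{1/(\alpha+2)-1}$ when $\varepsilon$ is fixed. Up to logarithms, it is $N^{-2/3}$ in \cite{HNSW25} and $N^{1/(\alpha+1)-1}$ in \cite{HO19}. When $\iota\le\frac1{\alpha+2}$, we have $D_N(\beta)\asymp_\alpha p$, and Theorem~\ref{thm:local} shows that the Laplace rate $p/N$ is already locally optimal.

\subsection{Other comments}
The two propositions below are proved in Section~\ref{sec:props}.

\subsubsection{The oracle must have fewer observations}
Let $\mathcal U_p$ consist of the uniform distribution on $[p]$ and the uniform distributions on its subsets of size $p-1$. On this set $D_N\le2$.

\begin{Proposition}\label{prop:slack}
There is $c>0$ such that the following holds for all sufficiently large $p$.
\begin{enumerate}
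\item Let $N=\lceil p(\log p+\log\log p)\rceil$. For every estimator $q$ there is $\beta\in\mathcal U_p$ with
\[
\bE\KL(\beta\|q)\ge c\,(\log\log N)\Bigl(R_N(\beta)+\frac{D_N(\beta)}N\Bigr).
\]
\item Let $N=\lceil p(\log p+60)\rceil$ and $\varepsilon=p/N$. For every estimator $q$ there is $\beta\in\mathcal U_p$ with
\[
\bE\KL(\beta\|q)\ge R_{(1-\varepsilon)N}(\beta)+\frac{c}{\varepsilon N}.
\]
\end{enumerate}
\end{Proposition}
At equal sample sizes, therefore, even a constant-factor version of \eqref{eq:main2} is false. Moreover, the factor $\varepsilon^{-2}$ in \eqref{eq:main2} cannot be replaced by $o(\varepsilon^{-1})$.

\subsubsection{Computation}
The separable oracle applies one function to each count. Its error is
\[
R^{\mathrm{sep}}_n(\beta):=\inf_{g\ge0}\sum_j\bE\,\ell\bigl(\beta_j,g(A_j)\bigr).
\]
It is explicit, since the best function is $g(a)=\sum_j\beta_j\bP(A_j=a)/\sum_j\bP(A_j=a)$.

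\begin{Proposition}\label{prop:computation}
Let $1\le m\le N/2$.
\begin{enumerate}
\item In \eqref{eq:estimator}, replace $K_{ja}$ by the hypergeometric probability $\bP(A_j=a\mid Y)$, and $\Phi_a$ by the new column sum. The resulting estimator takes $O(N+p)$ arithmetic operations and satisfies \eqref{eq:main1} with $R^{\mathrm{sep}}_{N-2m}$ in place of $R_{N-2m}$.
\item A randomized estimator computable in time polynomial in $N$ and $p$ satisfies \eqref{eq:main1} itself, with a larger absolute constant.
\end{enumerate}
\end{Proposition}

\section{Summary}
One estimator matches, on every distribution, the permutation-invariant oracle that has a fraction $1-\varepsilon$ of its data. For fixed $\varepsilon$ the cost is $O(1/N)$ per cell. Apart from six cells, every estimator must pay this much on some distortion of the signal. The fraction $1-\varepsilon$ cannot be raised to one.

Two questions remain open. The first is the optimal power of $1/\varepsilon$ in \eqref{eq:main2}, which lies between $1$ and $2$. The second is whether the inequality has a high-probability version with the same remainder.

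\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
Some standard facts used below are collected in Section~\ref{sec:aux}.

\subsection{Estimation error for a fixed smoothing matrix}

\begin{Lemma}\label{lem:loo}
Let $K$ be a deterministic nonnegative matrix with $p$ rows, row sums equal to one, and column sums $\kappa_a$. Let $Z\sim\mathrm{Multinomial}(m,\beta)$, and set
\[
T_{jk}=\sum_{a:\kappa_a>0}\frac{K_{ja}K_{ka}}{\kappa_a},\qquad q_j=\frac{(TZ)_j+T_{jj}}{m+\tr T}.
\]
Then, for all nonnegative numbers $(g_a)$,
\[
\bE\KL(\beta\|q)\le\sum_{j,a}K_{ja}\,\ell(\beta_j,g_a)+\log\frac{m+\tr T}{m+1}.
\]
\end{Lemma}
\begin{proof}
Discard the zero columns, and assume that the right side is finite. Let $X$ be one more observation, and let $P=(Z+e_X)/(m+1)$ be the empirical distribution of all $m+1$ observations. Then
\[
q_X=\frac{m+1}{m+\tr T}\,(TP)_X.
\]
By exchangeability, $X$ has conditional law $P$ given $P$. Hence
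\[
\bE\log\frac1{q_X}=\log\frac{m+\tr T}{m+1}-\bE\sum_jP_j\log(TP)_j.
\]
Put $\mu_a=\sum_jK_{ja}P_j$. Then $\sum_a\mu_a=1$ and $(TP)_j=\sum_aK_{ja}\mu_a/\kappa_a$. Jensen's inequality, followed by $\sum_a\ell(\mu_a,\kappa_ag_a)\ge0$, gives
\[
-\sum_jP_j\log(TP)_j\le-\sum_a\mu_a\log\frac{\mu_a}{\kappa_a}\le-\sum_a\mu_a\log g_a+\sum_a\kappa_ag_a-1.
\]
The last expression is affine in $P$, and $\bE P=\beta$. Take expectations and add $\sum_j\beta_j\log\beta_j$ to both sides.
\end{proof}

\subsection{The trace of $T$}
This subsection proves the following bound.

\begin{Lemma}\label{lem:trace}
The matrix $T$ in \eqref{eq:estimator} satisfies $\bE\tr T\le C\,\dfrac{n+m}m\,D_m(\beta)$.
\end{Lemma}

For vectors $A,B$ of nonnegative integers and $Y=A+B$, define
\[
r_{jk}:=\frac{\binom{Y_j}{A_k}\binom{Y_k}{A_j}}{\binom{Y_j}{A_j}\binom{Y_k}{A_k}},\qquad
\rho_j(I):=\Bigl(\sum_{k\in I}r_{jk}\Bigr)^{-1}\quad(j\in I).
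\]
Thus $r_{jk}$ is the likelihood ratio, given $Y$, for swapping $A_j$ and $A_k$. It equals $1$ if $A_j=A_k$ or $Y_j=Y_k$. In particular $\rho_j(I)\le1$. Shrinking $I$ can only increase $\rho_j(I)$.

\begin{Lemma}\label{lem:swap}
For every $j$, we have $T_{jj}\le\bE[\rho_j([p])\mid Y,\Phi]$.
\end{Lemma}
\begin{proof}
Let $Q$ be the law of $A$ given $(Y,\Phi)$. Write $x^{jk}$ for the vector $x$ with entries $j$ and $k$ swapped. A swap preserves the profile, so $Q(x^{jk})=Q(x)r_{jk}$ whenever $Q(x)>0$, where $r_{jk}$ is evaluated at $A=x$. Therefore
\[
K_{ka}=\sum_{x:\,x_j=a}Q(x^{jk})\ge\bE_Q\bigl[r_{jk}\one_{\{A_j=a\}}\bigr].
\]
Suppose that $K_{ja}>0$. Summing over $k$ gives $\Phi_a\ge K_{ja}\,\bE_Q[\sum_kr_{jk}\mid A_j=a]$. By Jensen's inequality,
\[
\frac{K_{ja}}{\Phi_a}\le\bE_Q\bigl[\rho_j([p])\mid A_j=a\bigr].
\]
Multiply by $K_{ja}$ and sum over $a$.
\end{proof}

\begin{Lemma}\label{lem:ratio}
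Let $h>0$. If $\min\{|A_j-A_k|,|Y_j-Y_k|\}\le h$ and $\min\{B_j,B_k\}\ge h+h^2/4$, then
\[
r_{jk}\ge\exp\bigl(-4-4|B_j-B_k|/h\bigr).
\]
\end{Lemma}
\begin{proof}
By symmetry assume $u:=A_j-A_k\ge0$. Put $v:=Y_j-Y_k=u+B_j-B_k$ and $w:=B_k-u=B_j-v$. One of $u,|v|$ is at most $h$. Hence $w\ge h^2/4$ and $u|v|\le h(h+|B_j-B_k|)$. Expanding the binomial coefficients,
\[
r_{jk}=\frac{B_j!\,B_k!}{(B_j+u)!\,(B_k-u)!}=\prod_{i=1}^u\frac{w+i}{w+v+i}.
\]
Thus $\log(1/r_{jk})\le u|v|/w\le4+4|B_j-B_k|/h$.
\end{proof}

The next lemma treats a set of symbols with nearly equal counts. Its bounds do not depend on the size of the set.

\begin{Lemma}\label{lem:bin}
Let $h\ge1$ be an integer, and let $I$ be a finite nonempty set. Assume that $(B_j)_{j\in I}$ are independent. Assume also that one of the families $(A_j)_{j\in I}$, $(Y_j)_{j\in I}$ is deterministic and takes its values among $h$ consecutive integers. For a real number $\mu$ and $d\ge0$, put
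\[
V_j=\frac{B_j-\mu}h,\qquad F(d)=\bE\sum_{j\in I}\rho_j(I)\one_{\{|V_j|\ge d\}}.
\]
\begin{enumerate}
\item[(a)] We have $F(d)\le h\max_j\bP(|V_j|\ge d)$.
\item[(b)] If $\mu\ge h^2/2$ and $\max_j\bE e^{5|V_j|}\le\Lambda$, then $F(d)\le C_\Lambda e^{-d}$, where $C_\Lambda$ depends only on $\Lambda$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The values of the deterministic family split $I$ into at most $h$ classes. Within a class $r_{jk}=1$. So $\rho_j(I)$ is at most the inverse size of the class of $j$, and each class contributes at most $\max_j\bP(|V_j|\ge d)$.

(b) Let $L=\max\{1,\frac15\log(2\Lambda)\}$, so that $\bP(|V_k|\le L)\ge\frac12$ for all $k$. If $h<8L$, then (a) gives $F(d)\le8L\Lambda e^{-5d}$. Assume now that $h\ge8L$. By (a), the terms with $|V_j|>h/8$ contribute at most
\[
h\Lambda e^{-5\max\{d,h/8\}}\le\Lambda he^{-h/2}e^{-d}\le\Lambda e^{-d}.
\]
If $|V_j|\le h/8$ and $|V_k|\le L$, then $B_j,B_k\ge3h^2/8\ge h+h^2/4$, and Lemma~\ref{lem:ratio} applies. On the event $\{|V_j|\le h/8\}$ we therefore have
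\[
\rho_j(I)\le\frac{e^{4+4L+4|V_j|}}{1+G_j},\qquad G_j:=\#\{k\in I\setminus\{j\}:|V_k|\le L\}.
\]
The variable $G_j$ is independent of $V_j$ and stochastically larger than $\mathrm{Binomial}(|I|-1,\frac12)$. Hence $\bE[1/(1+G_j)]\le2/|I|$. The remaining terms thus contribute at most
\[
2e^{4+4L}\max_j\bE\bigl[e^{4|V_j|}\one_{\{|V_j|\ge d\}}\bigr]\le2e^{4+4L}\Lambda e^{-d}.\qedhere
\]
\end{proof}

We now treat a whole cell under Poisson sampling. The counts in a large cell occupy many bins, so we cannot afford a constant for each bin. We use the fact that $B_j$ has two natural centers. Given $A$, it is close to $m\beta_j$. Given $Y$, it is close to $\gamma Y_j$, where $\gamma=m/(n+m)$. For an outlying count these centers are far apart, so $B_j$ must be far from one of them.

\begin{Lemma}\label{lem:cell}
Let $h\ge1$ be an integer, $\gamma\in(0,1]$, and $S$ a finite set. For $j\in S$, let $A_j$ and $B_j$ be Poisson variables, all independent, with means $\frac{1-\gamma}\gamma\lambda_j$ and $\lambda_j$, where $(h-1)^2\le\lambda_j\le h^2$. Then
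\[
\bE\sum_{j\in S}\rho_j(S)\le\frac C\gamma.
\]
\end{Lemma}
\begin{proof}
If $U$ is Poisson or binomial with mean $\nu$, then for every real $z$,
\begin{equation}\label{eq:mgf}
\log\bE e^{z(U-\nu)/h}\le\nu\Bigl(e^{z/h}-1-\frac zh\Bigr)\le\frac\nu{h^2}\bigl(e^{|z|}-1-|z|\bigr).
\end{equation}
For $|z|\le1$ the last bracket is at most $z^2$. Define
\[
s_j=\lfloor A_j/h\rfloor,\qquad t_j=\lfloor Y_j/h\rfloor,\qquad W_j=\frac{B_j}h-h,\qquad V_j=\frac{B_j}h-\gamma t_j.
\]
For integers $s,t\ge0$, put
\[
d_t=|\gamma t-h|,\qquad d'_s=\tfrac13\bigl(|\gamma s-(1-\gamma)h|-1\bigr)_+.
\]
We claim that every $j$ satisfies
\begin{equation}\label{eq:dichotomy}
|V_j|\ge d_{t_j}/2\qquad\text{or}\qquad|W_j|\ge d'_{s_j}.
\end{equation}
Indeed, $W_j-V_j=\gamma t_j-h$. If the first inequality fails, then $d_{t_j}\le2|W_j|$. Also $t_j=s_j+h+W_j+\eta$ with $|\eta|<1$. Hence
\[
|\gamma s_j-(1-\gamma)h|\le d_{t_j}+|W_j|+1\le3|W_j|+1,
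\]
which is the second inequality. We bound the sums corresponding to the two alternatives separately.

\emph{Bins of $A$.} Condition on $A$, and let $I=\{j:s_j=s\}$. The $B_j$ remain independent Poisson variables, with $|\bE W_j|\le2$ and $\lambda_j/h^2\le1$. By \eqref{eq:mgf}, $\bE e^{5|W_j|}\le C$. Lemma~\ref{lem:bin}(b) with $\mu=h^2$ gives
\[
\bE\Bigl[\sum_{j\in I}\rho_j(S)\one_{\{|W_j|\ge d'_s\}}\,\Big|\,A\Bigr]\le Ce^{-d'_s}.
\]

\emph{Bins of $Y$.} Condition on $Y$, and let $I=\{j:t_j=t\}$ and $\mu=\gamma th$. Now the $B_j$ are independent $\mathrm{Binomial}(Y_j,\gamma)$ variables. Their means $\nu_j$ lie in $[\mu,\mu+h]$. So $V_j$ has mean in $[0,1]$, and $\nu_j/h^2\le2+d_t/h$.

If $d_t\le h/2$, then $\mu\ge h^2/2$, and \eqref{eq:mgf} bounds the conditional mean of $e^{5|V_j|}$ by $C$. Lemma~\ref{lem:bin}(b) gives $F(d_t/2)\le Ce^{-d_t/2}$.

If $d_t>h/2$, then \eqref{eq:mgf} with $z=\pm\frac14$ gives
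\[
\bP(|V_j|\ge d_t/2\mid Y)\le2\exp\Bigl(\frac{2+d_t}{16}+\frac14-\frac{d_t}8\Bigr)\le3e^{-d_t/16}.
\]
Lemma~\ref{lem:bin}(a) then gives $F(d_t/2)\le6d_te^{-d_t/16}$. In both cases,
\[
\bE\Bigl[\sum_{j\in I}\rho_j(S)\one_{\{|V_j|\ge d_t/2\}}\,\Big|\,Y\Bigr]\le Ce^{-d_t/32}.
\]

By \eqref{eq:dichotomy}, we conclude that
\[
\bE\sum_{j\in S}\rho_j(S)\le C\sum_{s\ge0}e^{-d'_s}+C\sum_{t\ge0}e^{-d_t/32}.
\]
The sequences $\gamma s-(1-\gamma)h$ and $\gamma t-h$ are arithmetic progressions with step $\gamma\le1$. So both sums are at most $C/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
At most three symbols have $\beta_j>\frac14$, and each has $\rho_j([p])\le1$. Remove them. In each cell at resolution $m$, form groups by adding symbols one at a time, closing a group as soon as its mass exceeds $\frac14$. Every group has mass at most $\frac12$. At most three groups are closed in total, so there are at most $D_m(\beta)+3$ groups.

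Fix a group $S$, with mass $\beta(S)\le\frac12$. For $j\in S$, let $\widetilde A_j$ be independent Poisson variables with means $n\beta_j$. For every count vector $x$ on $S$,
\[
\bP(A_S=x)=\bP(\widetilde A_S=x)\,\frac{\bP\bigl(\mathrm{Poisson}(n(1-\beta(S)))=n-\sum_jx_j\bigr)}{\bP(\mathrm{Poisson}(n)=n)}.
\]
By Stirling's formula, the fraction is at most an absolute constant. The same holds for $B_S$, which is independent of $A_S$.

The quantity $\sum_{j\in S}\rho_j(S)$ is a nonnegative function of $(A_S,B_S)$. Its expectation is therefore at most a constant times its expectation under Poisson sampling. Apply Lemma~\ref{lem:cell} with $\gamma=m/(n+m)$, $\lambda_j=m\beta_j$, and $h=1+\lfloor\sqrt{m\beta_j}\rfloor$, which is the same for all $j\in S$. By Lemma~\ref{lem:swap},
\[
\bE\tr T\le3+\sum_S\bE\sum_{j\in S}\rho_j(S)\le3+C\,\frac{D_m(\beta)+3}\gamma.
\]
Since $D_m(\beta)\ge1$, the lemma follows.
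\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

\paragraph{Part 1.}
Let $b$ be permutation-invariant. If $x,x'$ have the same profile and $x_j=x'_k$, then some permutation sends $x$ to $x'$ and $j$ to $k$. Hence $b_j(A)=g_{A_j}$, where the numbers $g_a$ depend only on $\Phi$. By the definition of $K$,
\[
\sum_{j,a}K_{ja}\,\ell(\beta_j,g_a)=\bE\bigl[\KL(\beta\|b(A))\mid Y,\Phi\bigr].
\]
Since $Z$ is independent of $(Y,\Phi)$, Lemma~\ref{lem:loo} applies conditionally on $(Y,\Phi)$. It gives
\[
\bE\KL(\beta\|\widehat\beta^{\,m})\le\bE\KL(\beta\|b(A))+\frac{\bE\tr T}m.
\]
Take the infimum over $b$ and use Lemma~\ref{lem:trace}.

\paragraph{Part 2.}
Let $k_*=\lfloor\log_2N\rfloor$ and $m_k=\lfloor N2^{-k}\rfloor$. For $2\le k\le k_*$, let $q^k$ be the estimator \eqref{eq:estimator} with $m=m_k$, computed from the first $N-m_k$ observations. A cell at resolution $N$ meets at most two cells at a resolution $m\le N$, so $D_m\le2D_N$. Since $m_k\ge N2^{-k-1}$, Part 1 gives
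\[
\bE\KL(\beta\|q^k)\le R_{N-3m_k}(\beta)+C\,\frac{4^kD_N(\beta)}N.
\]
Let $\bar q^{\,1}$ be the uniform distribution. For $2\le k\le k_*$, let $\bar q^{\,k}$ be the mixture from Lemma~\ref{lem:mixture} of $\bar q^{\,k-1}$ and $q^k$, with weights $1-4^{-k}$ and $4^{-k}$. It uses the observations numbered $N-m_k+1,\ldots,N-m_{k+1}$, which are independent of both estimators. Their number $L$ satisfies $L+1\ge N2^{-k-1}$. Hence
\[
\bE\KL(\beta\|\bar q^{\,k})\le\min\Bigl\{\bE\KL(\beta\|\bar q^{\,k-1})+\frac{2^{2-k}}N,\ \ \bE\KL(\beta\|q^k)+\frac{2^{k+1}k\log4}N\Bigr\}.
\]
Set $\widehat\beta=\bar q^{\,k_*}$. Use the second bound at step $k$ and the first bound at all later steps. For every $2\le k\le k_*$, this gives
\[
\bE\KL(\beta\|\widehat\beta)\le R_{N-3m_k}(\beta)+C\,\frac{4^kD_N(\beta)}N.
\]
Given $\varepsilon\in[6/N,1]$, choose $k$ with $\varepsilon/6<2^{-k}\le\varepsilon/3$. Then $2\le k\le k_*$ and $N-3m_k\ge(1-\varepsilon)N$. Since $R_n$ is nonincreasing in $n$, we obtain \eqref{eq:main2}.\qed

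\section{Proof of Theorem~\ref{thm:local}}\label{sec:proof2}

\paragraph{Lower bound.}
The set $\cN_N(\beta)$ is closed under relabeling. By Lemma~\ref{lem:oracle},
\begin{equation}\label{eq:lowerR}
\cM_{n,N}(\beta)\ge R_n(\beta')\qquad\text{for every }\beta'\in\cN_N(\beta).
\end{equation}
Write $D=D_N(\beta)$. We show that
\begin{equation}\label{eq:lowerD}
\cM_{n,N}(\beta)\ge\frac{D-6}{1536\,N}\qquad\text{for every }n\le N.
\end{equation}
Assume $D>6$ and put $x_j=\sqrt{N\beta_j}$. At least $D-3$ cells have index $\lfloor x_j\rfloor\ge3$. At least a third of these indices lie in one residue class modulo $3$. We can therefore choose values $3\le c_1<\cdots<c_{2L}$ among the $x_j$, with gaps larger than $2$ and $L\ge(D-6)/6$.

The functions $f_i(x)=(1-|x-c_i|)_+$ have disjoint supports. Put $w_i=\sum_j\beta_jf_i(x_j)>0$. For $1\le l\le L$, let
\[
\varphi_l=\tau_l\Bigl(\frac{f_{2l-1}}{w_{2l-1}}-\frac{f_{2l}}{w_{2l}}\Bigr),\qquad\text{where $\tau_l>0$ is such that }\ N\sum_j\beta_j\varphi_l(x_j)^2=\frac1{16}.
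\]
Then $\sum_j\beta_j\varphi_l(x_j)=0$. Since $N\sum_j\beta_jf_i(x_j)^2\ge c_i^2$, the coefficient of $f_i$ in $\varphi_l$ is at most $1/(4c_i)$ in absolute value. For $\sigma\in\{-1,1\}^L$, define
\[
\varphi=\sum_l\sigma_l\varphi_l,\qquad\beta^\sigma_j=\beta_j\bigl(1+\varphi(x_j)\bigr),\qquad u(x)=x\bigl(\sqrt{1+\varphi(x)}-1\bigr).
\]
On the support of $f_i$ we have $x\le4c_i/3$ and $|\varphi|,|\varphi'|\le1/(4c_i)\le1/12$. Hence $\beta^\sigma\in\Delta_p$, and
\[
|u|\le x|\varphi|\le\frac13,\qquad|u'|\le|\varphi|+x|\varphi'|\le\frac12\quad\text{almost everywhere}.
\]
So $\beta^\sigma$ is a distortion of $\beta$. For $|t|\le1$ we have $t^2\le(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$. If $\sigma$ and $\sigma'$ differ in one coordinate, it follows that
\[
\frac1{16N}\le\bigl\|\sqrt{\beta^\sigma}-\sqrt{\beta^{\sigma'}}\bigr\|_2^2\le\frac1{8N}.
\]
Lemma~\ref{lem:assouad} with $a=1/16$ gives \eqref{eq:lowerD}. Together with \eqref{eq:lowerR}, this proves the first inequality of the theorem. The second holds by definition.

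\paragraph{Upper bound.}
A distortion moves each $x_j$ by at most $\frac12$. So $D_N(\beta')\le3D$ for every $\beta'\in\cN_N(\beta)$. Let $n=\lceil(1-\varepsilon)N\rceil$. By \eqref{eq:main2}, \eqref{eq:lowerR} and \eqref{eq:lowerD},
\[
\bE_{\beta'}\KL(\beta'\|\widehat\beta)\le\cM_{n,N}(\beta)+\frac{3C}{\varepsilon^2}\Bigl(1536\,\cM_{n,N}(\beta)+\frac6N\Bigr).
\]
This proves the last inequality.\qed

\section{Calculations for the example}\label{sec:zipf}
We prove Corollary~\ref{coro:zipf}. Put $x_j=\sqrt{N\beta_j}$. Since $1\le\sum_{k\le p}k^{-\alpha}\le\frac\alpha{\alpha-1}$, we have
\[
x_j\le\sqrt N\,j^{-\alpha/2},\qquad x_j-x_{j+1}\asymp_\alpha\sqrt N\,j^{-\alpha/2-1}\quad(j<p).
\]

\paragraph{Calculation of $D_N$.}
Let $J_0=N^{1/(\alpha+2)}$. The symbols $j>J_0$ have $x_j\le J_0$, so $D_N\le\min\{p,2J_0+1\}$. For $j<\min\{p,J_0\}$ we have $x_j-x_{j+1}\gtrsim_\alpha1$, so each cell contains $O_\alpha(1)$ of these symbols. Hence $D_N\asymp_\alpha\min\{p,J_0\}$.

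\paragraph{Lower bound on $R_N$.}
Suppose that $\iota>\frac1{\alpha+2}$. Let $J=\lfloor\min\{p,N^{1/\alpha}\}\rfloor$ and $\theta=\sqrt N\,J^{-\alpha/2-1}$. Then $\theta J\ge1$, and $\theta\to0$ as $N\to\infty$. For $J/2\le j<J$ we have $x_j-x_{j+1}\asymp_\alpha\theta$.

Take $l=\lfloor c_\alpha/\theta\rfloor$ with $c_\alpha>0$ small enough. For large $N$, we then have $1\le l\le J/8$ and
\[
1\lesssim_\alpha x_j-x_{j+l}\le\tfrac12\qquad(J/2\le j\le J-l).
\]
Cutting $[J/2,J]$ into blocks of $2l$ consecutive integers yields at least $J/8$ disjoint pairs $(j,j+l)$. Swapping the probabilities within any subset of these pairs gives a relabeling of $\beta$. This family satisfies the assumptions of Lemma~\ref{lem:assouad} with $a\gtrsim_\alpha1$. A permutation-invariant estimator has the same error at all relabelings, so $R_N(\beta)\gtrsim_\alpha J/N$.

\paragraph{End of the proof.}
Take $\varepsilon=N^{-\kappa}$ in \eqref{eq:main2}. Since $J\asymp N^{3\kappa}J_0$, the remainder is at most
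\[
C_\alpha N^{2\kappa}J_0/N\lesssim_\alpha N^{-\kappa}R_N(\beta)\le N^{-\kappa}R_{\lceil(1-\varepsilon)N\rceil}(\beta).
\]
This proves the corollary.\qed

\section{Proof of other propositions}\label{sec:props}

\subsection{Proof of Proposition~\ref{prop:slack}}
Let $4\le s\le\log p$ and $N=\lceil p(\log p+s)\rceil$. Let $\beta^0$ be uniform on $[p]$, and let $\beta^i$ be uniform on $[p]\setminus\{i\}$. Write $\bE_i$ for expectation under $\beta^i$.

\paragraph{The oracle.}
Clearly $R_n(\beta^0)=0$. For $\beta^i$ with $i\ge1$, consider the following permutation-invariant rule. If $U+1$ symbols are unseen, give mass $\frac1{p-1}$ to each seen symbol and $\frac U{(U+1)(p-1)}$ to each unseen symbol. If all symbols are seen, output $\beta^0$. Under $\beta^i$, $U$ is the number of unseen symbols of the support, and the error is
\[
\frac U{p-1}\log\frac{U+1}U\le\frac U{p-1}.
\]
Since $\bE_iU\le(p-1)e^{-n/p}$, we obtain
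\begin{equation}\label{eq:oracleU}
R_n(\beta)\le\frac{e^{1-s}}p\qquad\text{for all }\beta\in\mathcal U_p\text{ and }n\ge N-p.
\end{equation}

\paragraph{Any estimator.}
Let $w/p$ be the largest error of $q$ on $\mathcal U_p$. We claim that
\begin{equation}\label{eq:w}
w\ge se^{-s}/11.
\end{equation}
This is clear if $w>e^{-s/2}$, so suppose that $w\le e^{-s/2}$. Since $\ell(0,q_i)=q_i$, we have $\bE_iq_i\le w/p$ for each $i\ge1$.

Under $\beta^0$, the symbol $i$ is unseen with probability $\pi=(1-1/p)^N$, and $\pi\ge e^{-s-1}/p$ for large $p$. Conditionally on this event, the sample has the same law as under $\beta^i$. The function $\ell(1/p,\cdot)$ is convex, and decreasing on $[0,1/p]$. Therefore
\begin{align*}
\frac wp\ge\bE_0\KL(\beta^0\|q)&\ge\pi\sum_{i=1}^p\bE_i\,\ell\Bigl(\frac1p,q_i\Bigr)\ge\pi p\,\ell\Bigl(\frac1p,\frac wp\Bigr)\\
&\ge\pi\Bigl(\log\frac1w-1\Bigr)\ge\frac{\pi s}4.
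\end{align*}
Since $4e<11$, this proves \eqref{eq:w}.

For Part 1, take $s=\log\log p$. Then $e^{-s}/p\asymp1/N$ and $s\asymp\log\log N$, so \eqref{eq:oracleU} and \eqref{eq:w} give the claim. For Part 2, take $s=60$. Since $60/11-e>1$, the largest error exceeds the bound \eqref{eq:oracleU} by at least $e^{-60}/p$. Finally, $p=\varepsilon N$.\qed

\subsection{Proof of Proposition~\ref{prop:computation}}

\paragraph{Part 1.}
The new matrix is $K^\circ=\bE[K\mid Y]$, and its column sums are $\bE[\Phi_a\mid Y]$. By convexity of $(x,y)\mapsto x^2/y$, the associated matrix $T^\circ$ satisfies $\tr T^\circ\le\bE[\tr T\mid Y]$. Apply Lemma~\ref{lem:loo} conditionally on $Y$, with $g_a=g(a)$, and then Lemma~\ref{lem:trace}. This gives the error bound.

Row $j$ of $K^\circ$ depends on $j$ only through $Y_j$ and has at most $Y_j+1$ nonzero entries. The distinct values of $Y$ sum to at most $N$. After grouping the symbols by their value of $Y$, all sums in \eqref{eq:estimator} take $O(N+p)$ operations.

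\paragraph{Part 2.}
Let $M$ be the $p\times p$ matrix with entries $M_{ji}=\binom{Y_j}{A_i}$. Let $M^{ji}$ be $M$ without row $j$ and column $i$. Then
\[
K_{ja}=\sum_{i:A_i=a}\frac{M_{ji}\per(M^{ji})}{\per(M)}.
\]
The permanent of a nonnegative matrix admits a fully polynomial randomized approximation scheme \cite{JSV04}. Let $\eta=1/(N\log(ep))$. In polynomial time we thus obtain a matrix with at most $N+1$ columns and row sums equal to one, whose entries are within a factor $e^{\pm\eta}$ of those of $K$. We may take the probability that this approximation fails to be at most $1/(N\log(eNp))$.

Apply Lemma~\ref{lem:loo} to this matrix. On success, the first term in the lemma grows by a factor at most $e^\eta$, and the trace by a factor at most $e^{3\eta}$. Since $R_n\le\log p$, the first change costs $O(1/N)$. On failure, the trace is still at most the number of columns. Taking $g_a=1/p$ then bounds the error by $\log p+\log(N+1)$, which also costs $O(1/N)$ in expectation. Both costs are absorbed by the remainder in \eqref{eq:main1}.\qed

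\section{Auxiliary lemmas}\label{sec:aux}
The three lemmas below are standard; see \cite{GR09,OS15}, \cite{YB99,Cat04} and \cite{Tsy09}, respectively. We include the short proofs.

\begin{Lemma}\label{lem:oracle}
Every estimator based on $n$ observations, possibly randomized, has error at least $R_n(\beta)$ at some relabeling of $\beta$. Moreover, $R_n(\beta)$ is nonincreasing in $n$ and at most $\log p$.
\end{Lemma}
\begin{proof}
Replace the estimator by its conditional expectation $q(A)$ given the counts. By sufficiency, this does not depend on the signal. Then average $\pi^{-1}q(\pi A)$ over all permutations $\pi$. The result is permutation-invariant. By convexity, its error at $\beta$ is at most the average of the original errors over all relabelings. Monotonicity follows by applying this to an estimator that ignores one observation. The uniform estimate gives $R_n\le\log p$.
\end{proof}

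\begin{Lemma}\label{lem:mixture}
Let $q^0,q^1\in\Delta_p$ have positive prior weights with $w_0+w_1=1$. Given $L\ge0$ observations from $\beta$, let $\bar q$ be the average of the Bayes predictive distributions after $0,1,\ldots,L$ observations. Then
\[
\bE\KL(\beta\|\bar q)\le\min_{i\in\{0,1\}}\Bigl\{\KL(\beta\|q^i)+\frac{\log(1/w_i)}{L+1}\Bigr\}.
\]
\end{Lemma}
\begin{proof}
By the chain rule, the errors of the $L+1$ predictive distributions sum to the divergence of $\beta^{\otimes(L+1)}$ from $\sum_iw_i(q^i)^{\otimes(L+1)}$. This is at most $(L+1)\KL(\beta\|q^i)+\log(1/w_i)$ for each $i$. Conclude by convexity.
\end{proof}

\begin{Lemma}[Assouad]\label{lem:assouad}
Let $S_1,\ldots,S_L\subset[p]$ be disjoint, and let $\beta^\sigma\in\Delta_p$ for $\sigma\in\{-1,1\}^L$. Suppose that changing $\sigma_l$ alone changes $\beta^\sigma$ only on $S_l$, and that each such change satisfies
\[
\frac aN\le\bigl\|\sqrt{\beta^\sigma}-\sqrt{\beta^{\sigma'}}\bigr\|_2^2\le\frac1{2N}.
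\]
Then every estimator $q$ based on $n\le N$ observations has error at least $aL/(16N)$ at some $\beta^\sigma$.
\end{Lemma}
\begin{proof}
Since $\ell(u,v)\ge(\sqrt u-\sqrt v)^2$, we have $\KL(\beta^\sigma\|q)\ge\sum_lE_l(\sigma)$, where
\[
E_l(\sigma)=\sum_{j\in S_l}\bigl(\sqrt{\beta_j^\sigma}-\sqrt{q_j}\bigr)^2.
\]
If $\sigma$ and $\sigma'$ differ only at $l$, then $E_l(\sigma)+E_l(\sigma')\ge a/(2N)$. The two laws of the sample have Hellinger affinity at least $(1-\frac1{4N})^N\ge\frac34$. Their minimum therefore has total mass at least $\frac12(\frac34)^2\ge\frac14$. Hence $\bE_\sigma E_l(\sigma)+\bE_{\sigma'}E_l(\sigma')\ge a/(8N)$. Average over $\sigma$ and sum over $l$.
\end{proof}

\end{document}
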